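# The Optimal Modulus of Continuity of Castaing Representations in $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multifunctions on an arbitrary metric space with nonempty closed convex images in Euclidean $\mathbb{R}^n$. We determine, up to absolute constants, how much continuity their selections must lose in the worst case. For a concave modulus $\omega$, put $\omega_n(t)=(\sum_{i=1}^n \omega(it)^2/i^2)^{1/2}$. For every $n$ and $\omega$ we construct a polytope-valued multifunction with modulus $\omega$, all of whose selections have modulus at least $c\,\omega_n$. Conversely, every measurable multifunction with such images has one Castaing representation with the following property: at any point where the multifunction has some modulus $\omega$, all selections have modulus $C\omega_n$. For Hölder-continuity of order $k$, the optimal loss is therefore of order $n^{k-1/2}$ if $1/2<k\le 1$, of order $\sqrt{\log n}$ if $k=1/2$, and bounded in $n$ if $k<1/2$. Generalized Steiner selections can lose a factor of order $\sqrt n$ for every $k$. The upper bound is applied to solution sets of recourse programs with a compact feasible set.

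**Keywords:** Castaing representation, selections, Hölder-continuity, Steiner point, proximal point, stochastic programs

## 1 Introduction

A Castaing representation of a multifunction $F:X\rightrightarrows\mathbb{R}^n$ is a countable family of measurable selections whose values are dense in $F(x)$ for every $x$. For convex compact images, Dentcheva [3] constructed a representation by generalized Steiner selections which inherits the regularity of $F$ at every point. If $F$ is Hölder-continuous of order $k$ with a constant $L$, Theorem 4.1 of [3] gives the selection belonging to a density $\theta$ the same order and the constant

$$\Big(n\max_{|p|=1}\theta(p)+\max_{|p|\le1}|\nabla\theta(p)|\Big)L .$$

We ask how far this constant can be lowered by any construction whatsoever.

Two improvements are known. The classical Steiner point has a Lipschitz constant of order $\sqrt n$, and no rule choosing a point from each convex compact set does better (see [13, 16]). Combined with the intersection lemma [1, Section 9.4], it yields a Castaing representation with the common constant $O(\sqrt n)L$. This settles the order of growth for $k=1$. Steiner points are also the usual tool for $k<1$; see [5, Section 11] for a recent treatment of Hölder selections on an interval. The optimality of the Steiner point, however, gives no lower bound for $k<1$, because a selection at $x$ may depend on the images of other points.

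We shall solve the problem for all concave moduli. If $\omega$ is a modulus of $F$, then the best modulus that can be guaranteed for a selection is, up to absolute constants,

$$\omega_n(t)=\Big(\sum_{i=1}^n\frac{\omega(it)^2}{i^2}\Big)^{1/2}. \tag{1}$$

Thus the behavior of $F$ at all distances between $t$ and $nt$ affects the behavior of its selections at distance $t$. The lower bound (Theorem 4.4) holds for every selection of an explicit polytope-valued multifunction on an $n$-dimensional normed space. The upper bound (Theorem 3.3) is attained by a whole Castaing representation. As in [3], the same selections serve all points and all moduli at once. Unlike [3], we make no assertion about differentiability.

The order $k=1/2$, which occurs in the stability results for stochastic programs used in [3], is the critical one. Its role is known from the related problem of extending Hölder functions. Minty [8] showed that Hilbert-valued functions of order $k\le1/2$ extend without loss. Kalton [6, Problem 11.3] conjectured a loss $O(n^{k-1/2})$ for $k>1/2$, and Naor and Rabani [12] obtained lower bounds with smaller exponents. Our example shows that selections behave differently at $k=1/2$: a factor $\sqrt{\log n}$ cannot be avoided.

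## 2 Averaged Proximal Points

In this section we introduce the operation which will replace the Steiner point. We write $|\cdot|$ for the Euclidean norm, $\mathbb{B}$ for the unit ball of $\mathbb{R}^n$ and $\mathcal V$ for its volume. Furthermore, $d(y,K)$ is the distance from a point to a set and $d_{\rm H}$ is the Hausdorff distance.

Let $\mathcal D$ be the class of convex functions $\mathbb{R}^n\to\mathbb{R}$ with Lipschitz constant at most $1$. For $D\in\mathcal D$ and $\tau\ge0$, we set

$$M_{\tau,D}(w)=\min_y\big\{\tau D(y)+\tfrac12|y-w|^2\big\}$$

and denote the minimizer by $P_{\tau,D}(w)$. Recall from [9] that $p=P_{\tau,D}(w)$ if and only if $w=p+\tau g$ for some $g\in\partial D(p)$. Here $|g|\le1$. Moreover, $M_{\tau,D}$ is continuously differentiable with gradient $w-P_{\tau,D}(w)$.

**Definition 2.1** *The averaged proximal point of $z\in\mathbb{R}^n$ is*

$$T(z,\tau,D)=\frac1{\mathcal V}\int_{\mathbb{B}}P_{\tau,D}\Big(z+\frac\tau8u\Big)\,du .$$

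This point satisfies two estimates with respect to $D$. Estimate (c) below follows from the divergence theorem, as for the Steiner point (cf. [3, Theorem 2.3]). Estimate (d) is the quadratic inequality familiar from Moreau's sweeping process [10].

**Lemma 2.2** *Let $D,D'\in\mathcal D$ and $\delta=\sup|D-D'|<\infty$. Then:*

(a) $|T(z,\tau,D)-z|\le\tau$;

(b) $|T(z,\tau,D)-T(z',\tau',D)|\le|z-z'|+\frac98|\tau-\tau'|$;

(c) $|T(z,\tau,D)-T(z,\tau,D')|\le8\sqrt n\,\delta$;

(d) $|T(z,\tau,D)-T(z',\tau,D')|^2\le|z-z'|^2+4\tau\delta$.

**Proof:** Assertion (a) holds since $|P_{\tau,D}(w)-w|\le\tau$ and $u$ has mean zero.

Let $p=P_{\tau,D}(w)$ and $p'=P_{\tau,D'}(w')$. We add the subgradient inequalities

$$\langle w-p,p'-p\rangle\le\tau(D(p')-D(p)),\qquad \langle w'-p',p-p'\rangle\le\tau(D'(p)-D'(p'))$$

and obtain $|p-p'|^2\le\langle w-w',p-p'\rangle+2\tau\delta$. Hence $|p-p'|^2\le|w-w'|^2+4\tau\delta$, and (d) follows by averaging.

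In particular, $P_{\tau,D}$ is nonexpansive. If $w=p+\tau g$ with $g\in\partial D(p)$, then $p=P_{\tau',D}(w+(\tau'-\tau)g)$. Therefore $|P_{\tau,D}(w)-P_{\tau',D}(w')|\le|w-w'|+|\tau-\tau'|$, which implies (b).

For (c) we may assume $\tau>0$. The function $h=M_{\tau,D'}-M_{\tau,D}$ satisfies $|h|\le\tau\delta$ and $\nabla h=P_{\tau,D}-P_{\tau,D'}$. Let $\sigma$ be the uniform probability measure on the unit sphere. The divergence theorem gives

$$T(z,\tau,D)-T(z,\tau,D')=\frac{8n}{\tau}\int h\Big(z+\frac\tau8u\Big)\,u\;\sigma(du).$$

For each unit vector $e$ we have $\int|\langle e,u\rangle|\,\sigma(du)\le(\int\langle e,u\rangle^2\sigma(du))^{1/2}=n^{-1/2}$. This proves (c). $\square$

The next lemma shows that $T$ approaches a set even if its distance function is known only approximately.

**Lemma 2.3** *Let $K\subseteq\mathbb{R}^n$ be nonempty and closed, and let $0\le E\le E'$. Suppose that $D\in\mathcal D$ satisfies $d(\cdot,K)\le D\le d(\cdot,K)+E$. If $D(z)\le2E'$ and $\tau=16(E'-E)$, then $D(T(z,\tau,D))\le2E$.*

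**Proof:** Let $w=z+\tau u/8$ with $u\in\mathbb{B}$, and write $w=p+\tau g$ with $p=P_{\tau,D}(w)$ and $g\in\partial D(p)$. By Jensen's inequality it suffices to show $D(p)\le2E$.

Assume that $D(p)>2E$. For a point $y\in K$ nearest to $p$ we have

$$E\ge D(y)\ge D(p)-|g|\,d(p,K)\ge(1-|g|)D(p),$$

whence $|g|\ge1/2$. The subgradient inequality now yields

$$D(p)\le D(w)-\tau|g|^2\le2E'+\frac\tau8-\frac\tau4=2E,$$

a contradiction. $\square$

## 3 Selections and Castaing Representations

Let $(X,\rho)$ be a metric space, equipped with a $\sigma$-algebra containing the Borel sets. Measurability of multifunctions is understood as in [14, Chapter 14]. We use two standard facts from there. Intersections of measurable closed-valued multifunctions into $\mathbb{R}^n$ are measurable. The metric projection of a measurable function onto a measurable multifunction with nonempty closed convex images is measurable.

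**Definition 3.1** *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A multifunction $F$ has the modulus $\omega$ at $\bar x$ if*

$$d_{\rm H}(F(x),F(\bar x))\le\omega(\rho(x,\bar x))\quad\text{for all }x\in X .$$

*It has the modulus $\omega$ if this holds at every $\bar x\in X$.*

The quotient $\omega(t)/t$ is nonincreasing. Consequently, the function $\omega_n$ from (1) satisfies $\omega\le\omega_n\le\sqrt n\,\omega$, and $\omega_n(at)\le a\,\omega_n(t)$ for $a\ge1$. We also have $(\omega+\omega')_n\le\omega_n+\omega'_n$ and

$$\omega(r)\le\omega(s)+r\,\frac{\omega(s)}s\qquad(r\ge0,\ s>0). \tag{2}$$

**Theorem 3.2** *Let $F:X\rightrightarrows\mathbb{R}^n$ be measurable with nonempty compact convex images. Then $F$ has a measurable selection $f$ such that, whenever $F$ has a modulus $\omega$ at a point $\bar x$,*

$$|f(x)-f(\bar x)|\le2000\,\omega_n(\rho(x,\bar x))\quad\text{for all }x\in X .$$

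**Proof:** *Step 1: regularization.* Fix $x_0\in X$ and $y_0\in F(x_0)$. Let $b$ be the infimum of all $\lambda\ge0$ for which

$$\sup_x\,[\,d_{\rm H}(F(x),F(x_0))-\lambda\rho(x,x_0)\,]<\infty .$$

This number does not depend on $x_0$. By (2), any modulus of $F$ at any point satisfies $\omega(s)\ge bs$ for all $s>0$. If $b=\infty$, there is no such modulus, and the projection of the origin onto $F(x)$ will do.

Let $b<\infty$. For $\lambda>b$ we use McShane's formula [7] to define

$$D^\lambda(x)(y)=\sup_{x'}\,[\,d(y,F(x'))-\lambda\rho(x,x')\,],$$

$$E^\lambda(x)=\sup_{x',x''}\,[\,d_{\rm H}(F(x'),F(x''))-\lambda\rho(x,x')-\lambda\rho(x,x'')\,].$$

Both are finite and nonincreasing in $\lambda$, with $D^\lambda(x)\in\mathcal D$ and $E^\lambda(x)\ge0$. Directly from the definitions,

$$d(\cdot,F(x))\le D^\lambda(x)\le d(\cdot,F(x))+E^\lambda(x), \tag{3}$$

$$\sup|D^\lambda(x)-D^\lambda(\bar x)|\le\lambda\rho(x,\bar x),\qquad|E^\lambda(x)-E^\lambda(\bar x)|\le2\lambda\rho(x,\bar x). \tag{4}$$

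If $F$ has the modulus $\omega$ at $\bar x$, the triangle inequality and (2) give

$$E^\lambda(\bar x)\le2\omega(s)\quad\text{whenever }\lambda\ge\omega(s)/s. \tag{5}$$

*Step 2: the iteration.* Choose $\lambda_0>b$. For $j\ge0$ put $\lambda_j=2^j\lambda_0$, $D_j=D^{\lambda_j}$ and $E_j=E^{\lambda_j}$. We start with

$$z_{-1}(x)=y_0,\qquad E_{-1}(x)=E_0(x_0)+2\lambda_0\rho(x,x_0).$$

By (3) and (4), $E_{-1}\ge E_0$ and $D_0(x)(y_0)\le E_{-1}(x)$. For $j\ge0$ we set

$$\tau_j=16(E_{j-1}-E_j)\ge0,\qquad z_j(x)=T\big(z_{j-1}(x),\tau_j(x),D_j(x)\big).$$

Since $D_{j+1}\le D_j$, Lemma 2.3 shows inductively that

$$d(z_j(x),F(x))\le D_j(x)(z_j(x))\le2E_j(x).$$

The step lengths $\tau_j$ telescope. By Lemma 2.2(a), the limit $z_\infty(x)=\lim_jz_j(x)$ exists and $|z_\infty-z_j|\le16E_j$. Moreover, $d(z_\infty(x),F(x))\le2E_j(x)$ for each $j$. Let $f(x)$ be the projection of $z_\infty(x)$ onto $F(x)$. Then

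$$|f(x)-z_j(x)|\le18E_j(x). \tag{6}$$

Fix two points $x,\bar x$ at distance $t>0$ and put $\Delta_j=|z_j(x)-z_j(\bar x)|$. From (4) and the definition of $E_{-1}$ we get $|\tau_j(x)-\tau_j(\bar x)|\le64\lambda_jt$. Parts (b), (c) of Lemma 2.2, respectively parts (b), (d), yield

$$\Delta_j\le\Delta_{j-1}+(72+8\sqrt n)\lambda_jt, \tag{7}$$

$$\Delta_j\le\big(\Delta_{j-1}^2+4\tau_j(\bar x)\lambda_jt\big)^{1/2}+72\lambda_jt. \tag{8}$$

Since $\Delta_{-1}=0$, inequality (7) implies

$$\Delta_j\le160\sqrt n\,\lambda_jt. \tag{9}$$

In particular, all $z_j$ are Lipschitz-continuous, and $f$ is measurable.

*Step 3: the estimate.* Let $F$ have the modulus $\omega$ at $\bar x$. Assume first that $\omega(s)\ge\lambda_0s$ for all $s$. We put $a_i=\omega(it)/(it)$ and $W=\omega_n(t)$, so that

$$a_1\ge\dots\ge a_n\ge\lambda_0,\qquad W^2=t^2\sum_{i=1}^na_i^2 .$$

Let $I\le J$ be the least nonnegative integers with $\lambda_I\ge a_n$ and $\lambda_J\ge a_1$, respectively. Then $\lambda_I\le2a_n$ and $\lambda_Jt\le2\omega(t)\le2W$. We shall use (9) up to the index $I$, then (8) up to the index $J$, and (6) afterwards.

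First, (9) gives $\Delta_I\le320\sqrt n\,a_nt\le320W$.

For $I\le j<J$, let $N_j$ be the number of indices $i\le n$ with $a_i>\lambda_j$. Then $1\le N_j<n$ and $a_{N_j+1}\le\lambda_j$. Applying (5) with $s=(N_j+1)t$, we obtain

$$E_j(\bar x)\le2\omega(s)\le2\lambda_js\le4\lambda_jN_jt .$$

Since $\tau_{j+1}\le16E_j$, it follows that

$$S:=\sum_{j=I+1}^J4\tau_j(\bar x)\lambda_jt\le512\,t^2\sum_{j=I}^{J-1}\lambda_j^2N_j\le512\,t^2\sum_{i=1}^n\ \sum_{j:\,\lambda_j<a_i}\lambda_j^2\le\frac{2048}3W^2\le(27W)^2 .$$

For nonnegative $A,B,c$ one has $((A+B)^2+c)^{1/2}\le(A^2+c)^{1/2}+B$. Hence (8) can be iterated to give

$$\Delta_J\le(\Delta_I^2+S)^{1/2}+144\lambda_Jt\le(320+27+288)W .$$

Finally, (5) and (4) show that $E_J(\bar x)\le2W$ and $E_J(x)\le6W$. By (6), $|f(x)-f(\bar x)|\le\Delta_J+144W\le800W$.

For an arbitrary modulus $\omega$ at $\bar x$, we apply this result to $\omega(s)+\lambda_0s$ and get

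$$|f(x)-f(\bar x)|\le800\big(\omega_n(t)+\sqrt n\,\lambda_0t\big). \tag{10}$$

*Step 4: the choice of $\lambda_0$.* If $b>0$, we take $\lambda_0=3b/2$. Since $\omega_n(t)\ge\sqrt n\,bt$, the assertion follows from (10).

If $b=0$, let $f^m$ be the selection obtained with $\lambda_0=2^{-m}$, and let $\zeta^m$ be its iterate with $\lambda_j=1$. The functions $\zeta^m$ have the Lipschitz constant $160\sqrt n$, and $d(\zeta^m(x),F(x))\le2E^1(x)$. By Tychonoff's theorem, a subnet converges pointwise to a Lipschitz function $\zeta$.

The later steps of the iteration do not depend on $m$. Thus $f^m(x)=\Psi_x(\zeta^m(x))$, where $\Psi_x$ consists of these steps, the passage to the limit and the projection. By Lemma 2.2(a), (b), the map $\Psi_x$ is defined on all of $\mathbb{R}^n$ and is nonexpansive. Hence $f^m$ converges pointwise along the subnet to the selection $f(x)=\Psi_x(\zeta(x))$.

The iterates started from $\zeta$ are Lipschitz-continuous by (7), so $f$ is measurable. The term $\sqrt n\,2^{-m}t$ in (10) vanishes in the limit. $\square$

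**Theorem 3.3** *Let $F:X\rightrightarrows\mathbb{R}^n$ be measurable with nonempty closed convex images. Then $F$ has a Castaing representation $\{f_i\}$ such that, whenever $F$ has a modulus $\omega$ at a point $\bar x$,*

$$\sup_i|f_i(x)-f_i(\bar x)|\le C\,\omega_n(\rho(x,\bar x))\quad\text{for all }x\in X,$$

*where $C=20000$.*

**Proof:** For $y\in\mathbb{R}^n$ and a nonempty closed convex set $K$, put $K^y=K\cap(y+2d(y,K)\mathbb{B})$. We need the following weak form of the intersection lemma [1, Lemma 9.4.2]:

$$d_{\rm H}(K^y,K'^y)\le10\,d_{\rm H}(K,K'). \tag{11}$$

To verify it, let $y=0$ and $\delta=d_{\rm H}(K,K')<\infty$. Let $p$ be the point of least norm in $K'$, and put $r=|p|$. Any point of $K^0$ is within $\delta$ of some $v\in K'$, and then $|v|\le2r+3\delta$. If $|v|>2r$, we move $v$ towards $p$ by the fraction $(|v|-2r)/(|v|-r)$ of the way. The new point lies in $K'^0$, and the displacement is at most $3\delta(|v|+r)/(|v|-r)\le9\delta$. By symmetry, (11) follows.

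For each $y\in\mathbb{Q}^n$, let $f_y$ be the selection which Theorem 3.2 provides for the measurable multifunction $x\mapsto F(x)^y$. By (11), it satisfies the required estimate. For $v\in F(x)$ we have $|f_y(x)-v|\le3|y-v|$. Thus the values $f_y(x)$ are dense in $F(x)$. $\square$

No attempt has been made to optimize the numerical constants.

## 4 Multifunctions without Better Selections

The goal of this section is to show that $\omega_n$ cannot be improved for any $\omega$ and any $n$. The building blocks are the sets of nearly optimal solutions of a linear program over a cube:

$$K_m(s)=\big\{y\in[-1,1]^m:\ \langle s,y\rangle\ge\|s\|_1-m/2\big\},\qquad s\in\mathbb{R}^m .$$

**Lemma 4.1** *The sets $K_m(s)$ are nonempty polytopes, and*

$$d_{\rm H}(K_m(s),K_m(s'))\le2\sqrt m\,\min\{1,\ 4\|s-s'\|_1/m\}.$$

**Proof:** Let $\gamma=\|s-s'\|_1$, and let $y^*$ be a vertex of the cube with $\langle s',y^*\rangle=\|s'\|_1$. Clearly $y^*\in K_m(s')$. For $y\in K_m(s)$ we have $\|s'\|_1-\langle s',y\rangle\le m/2+2\gamma$. Therefore $(1-\vartheta)y+\vartheta y^*\in K_m(s')$ for $\vartheta=4\gamma/(m+4\gamma)$. Since $|y-y^*|\le2\sqrt m$, the assertion follows by symmetry. $\square$

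Let $J\ge0$ be the largest integer with $2^{J+1}-1\le n$, and put $M=2^J$. For each $0\le j\le J$ we divide $\{1,\dots,M\}$ into $2^j$ blocks $A$ of equal size and define

$$\pi_j:[-1,1]^M\to[-1,1]^{2^j},\qquad\pi_j(\xi)_A=\prod_{i\in A}\xi_i .$$

These maps are nonexpansive with respect to $\|\cdot\|_1$. Below, $\mathbb E$ denotes the average over $\xi\in\{-1,1\}^M$, and $\xi^{(i)}$ is obtained from $\xi$ by reversing the $i$-th sign.

Along an edge of the discrete cube, the set $2^{-j/2}K_{2^j}(\pi_j(\xi))$ moves by $O(2^{-j})$. The next lemma shows that its selections move by at least $2^{-j/2}$ in the quadratic mean. The mean is taken over the same edges for all $j$, which will allow us to add the losses. Averaging over the edges of a cube is a device going back to Enflo [4].

**Lemma 4.2** *Let $m=2^j$, and let $g(\xi)\in m^{-1/2}K_m(\pi_j(\xi))$ for all $\xi\in\{-1,1\}^M$. Then*

$$\frac1M\sum_{i=1}^M\mathbb E\,|g(\xi)-g(\xi^{(i)})|^2\ge\frac1m .$$

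**Proof:** For each block $A$, put $c_A=\mathbb E\,[g(\xi)_A\,\pi_j(\xi)_A]$. Since $\|\pi_j(\xi)\|_1=m$, the definition of $K_m$ gives $\sum_Ac_A\ge\sqrt m/2$. Hence $\sum_Ac_A^2\ge1/4$.

For $i\in A$ we have $\pi_j(\xi^{(i)})_A=-\pi_j(\xi)_A$, so that

$$2c_A=\mathbb E\big[(g(\xi)-g(\xi^{(i)}))_A\,\pi_j(\xi)_A\big].$$

Consequently $\mathbb E|g(\xi)-g(\xi^{(i)})|^2\ge4c_A^2$. Averaging over $i$ gives the lower bound $\frac4m\sum_Ac_A^2\ge\frac1m$. $\square$

For a general modulus we cannot use all the scales $2^jt$ without destroying the modulus of the multifunction. We thin them out, as is customary for concave functions in interpolation theory.

**Lemma 4.3** *For every modulus $\omega$ and every $t>0$ there is a set $\Gamma_t\subseteq\{0,\dots,J\}$ such that*

$$\sum_{j\in\Gamma_t}2^{-j}\omega(2^jt)^2\ge\frac1{18}\,\omega_n(t)^2, \tag{12}$$

$$\sum_{j\in\Gamma_t}\omega(2^jt)^2\min\Big\{1,\frac r{2^jt}\Big\}^2\le7\,\omega(r)^2\quad\text{for all }r>0. \tag{13}$$

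**Proof:** Put $u_j=2^{-j}\omega(2^jt)^2$. We have $n<2^{J+2}$ and $u_{J+1}\le2u_J$. The terms of the sum in (1) are nonincreasing, and grouping them dyadically gives

$$\omega_n(t)^2\le\sum_{j=0}^{J+1}u_j\le3\sum_{j=0}^Ju_j .$$

Let $\Gamma_t$ consist of those $j\in\{0,\dots,J\}$ for which $u_l\le2^{|l-j|/2}u_j$ for all $0\le l\le J$. Given $0\le i\le J$, choose $j\in\{0,\dots,J\}$ maximizing $2^{-|i-j|/2}u_j$. Then $j\in\Gamma_t$ by the triangle inequality, and $u_i\le2^{-|i-j|/2}u_j$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, we obtain $\sum_{i=0}^Ju_i\le6\sum_{j\in\Gamma_t}u_j$. This proves (12).

If $i<j$ both belong to $\Gamma_t$, then

$$2^iu_i\le2^{-(j-i)/2}\,2^ju_j,\qquad2^{-j}u_j\le2^{-(j-i)/2}\,2^{-i}u_i .$$

The terms of (13) equal $2^ju_j$ if $2^jt\le r$, and $(r/t)^22^{-j}u_j$ otherwise. Each term is at most $\omega(r)^2$, by monotonicity and concavity, respectively. Each of the two groups is therefore bounded by the geometric series $\omega(r)^2\sum_{l\ge0}2^{-l/2}\le3.5\,\omega(r)^2$. $\square$

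**Theorem 4.4** *For every $n\ge1$ and every modulus $\omega$, there is a multifunction $F:(\mathbb{R}^n,\|\cdot\|_1)\rightrightarrows\mathbb{R}^n$ with the following properties. Its images are nonempty polytopes, and it has the modulus $\omega$. For every selection $f$ of $F$ and every $t>0$, there are points $x,x'$ of norm at most $nt$ such that*

$$\|x-x'\|_1\le t\qquad\text{and}\qquad|f(x)-f(x')|\ge\frac{\omega_n(t)}{2000}.$$

**Proof:** Since $M\le n$, it suffices to define $F$ on $\mathbb{R}^M$ and to let it ignore the remaining coordinates.

For $t>0$, let $q_t(x)$ be the coordinatewise projection of $2x/t$ onto $[-1,1]^M$. We consider the Cartesian product

$$G_t(x)=\prod_{j\in\Gamma_t}\omega(2^jt)\,2^{-j/2}K_{2^j}\big(\pi_j(q_t(x))\big).$$

It has at most $2^{J+1}-1\le n$ coordinates, and we regard it as a polytope in $\mathbb{R}^n$ by appending zeros.

Let $r=\|x-x'\|_1$. By Lemma 4.1, the $j$-th factors of $G_t(x)$ and $G_t(x')$ are at Hausdorff distance at most $16\,\omega(2^jt)\min\{1,r/(2^jt)\}$. Hence (13) gives

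$$d_{\rm H}(G_t(x),G_t(x'))\le16\sqrt7\,\omega(r)\le43\,\omega(r).$$

By (13) with $r=Mt$, we also have $G_t(x)\subseteq3\omega(Mt)\mathbb{B}$.

In order to combine different values of $t$, we introduce the functions

$$\varphi_t(x)=\max\Big\{0,\ 1-\Big|\frac{4\|x\|_1}{Mt}-2\Big|\Big\}.$$

They satisfy

$$\omega(Mt)\,|\varphi_t(x)-\varphi_t(x')|\le\omega(Mt)\min\{1,4r/(Mt)\}\le4\omega(r).$$

Thus $\varphi_tG_t$ has the modulus $(43+12)\omega=55\,\omega$. Furthermore, $\varphi_t$ vanishes unless $Mt/4<\|x\|_1<3Mt/4$, and these shells are disjoint for $t=4^l$, $l\in\mathbb Z$. We define

$$F(x)=\frac1{110}\sum_{l\in\mathbb Z}\varphi_{4^l}(x)\,G_{4^l}(x).$$

At each point at most one summand differs from $\{0\}$. Hence the images are polytopes. At most two summands contribute to $d_{\rm H}(F(x),F(x'))$, so $F$ has the modulus $\omega$.

Let $f$ be a selection of $F$, and let $t=4^l$. At the points $x=t\xi/2$ with $\xi\in\{-1,1\}^M$ we have $\varphi_t(x)=1$ and $q_t(x)=\xi$. We apply Lemma 4.2 to each factor of $G_t$, add the results and use (12):

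$$\frac1M\sum_{i=1}^M\mathbb E\,\Big|f\Big(\frac t2\xi\Big)-f\Big(\frac t2\xi^{(i)}\Big)\Big|^2\ge\frac1{110^2}\sum_{j\in\Gamma_t}2^{-j}\omega(2^jt)^2\ge\Big(\frac{\omega_n(t)}{500}\Big)^2 .$$

All the points involved have norm $Mt/2$, and the two points of each pair are at distance $t$. Some pair attains at least the average.

For an arbitrary $t>0$, we use the power $4^l\in(t/4,t]$ and the inequality $\omega_n(4^l)\ge\omega_n(t)/4$. $\square$

## 5 Hölder-Continuity and Generalized Steiner Selections

For $\omega(t)=Lt^k$ with $0<k\le1$ we have $\omega_n(t)=H_n(k)Lt^k$, where

$$H_n(k)=\Big(\sum_{i=1}^ni^{2k-2}\Big)^{1/2}.$$

Let $S_n(k)$ be the infimum of all $S$ with the following property: on every metric space, each multifunction with nonempty compact convex images in $\mathbb{R}^n$ and modulus $t^k$ has a selection with modulus $St^k$.

**Corollary 5.1** *For all $n\ge1$ and $0<k\le1$,*

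$$H_n(k)/2000\le S_n(k)\le2000\,H_n(k).$$

*In particular, for fixed $k$ and $n\to\infty$,*

$$S_n(k)\asymp\begin{cases}1&\text{if }k<1/2,\\ \sqrt{\log n}&\text{if }k=1/2,\\ n^{k-1/2}&\text{if }k>1/2.\end{cases}$$

*The orders are the same if a whole Castaing representation with a common constant is required.*

**Proof:** A Hausdorff-continuous multifunction is Borel measurable. Hence the statement follows from Theorems 3.2, 3.3 and 4.4. $\square$

The continuity notions of [3] are local. For bounded multifunctions, they are inherited by our representation as well.

**Corollary 5.2** *In the situation of Theorem 3.3, suppose that all images of $F$ lie in a set of finite diameter $R$. If $F$ is Hausdorff-continuous at $\bar x$, then the selections $f_i$ are equicontinuous at $\bar x$. If $d_{\rm H}(F(x),F(\bar x))\le L\rho(x,\bar x)^k$ whenever $\rho(x,\bar x)<\delta$, where $0<k\le1$, then*

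$$\sup_i|f_i(x)-f_i(\bar x)|\le C\Big(H_n(k)L\,\rho(x,\bar x)^k+\frac{\sqrt n\,R}{\delta}\,\rho(x,\bar x)\Big)\quad\text{for all }x\in X .$$

**Proof:** In the first case, the function $t\mapsto\sup\{d_{\rm H}(F(x),F(\bar x)):\rho(x,\bar x)\le t\}$ is bounded and tends to zero with $t$. Its least concave majorant is a modulus of $F$ at $\bar x$. In the second case, $Lt^k+Rt/\delta$ is such a modulus. $\square$

If such an $F$ is Hölder-continuous of order $k<1$ with a constant $L>0$ on a neighborhood of a point, it follows that all $f_i$ have the constant $2CH_n(k)L$ on a smaller neighborhood. This order is optimal, too, since the pairs in Theorem 4.4 occur in every neighborhood of the origin.

Let us compare these results with the construction in [3]. There, for a probability measure $\alpha$ on $\mathbb{B}$ with a $C^1$-density, the generalized Steiner point ${\rm St}_\alpha(K)$ is the $\alpha$-mean of the maximizer of $\langle p,\cdot\rangle$ over $K$. The maximizer is unique for almost all $p$. The following two observations explain why a different construction was necessary. The first is a consequence of the known Lipschitz bound [13], which we recover from Theorem 4.4. The second is related to Baier's use of the Demyanov distance for uniform estimates [2].

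**Proposition 5.3** *(i) For every $\alpha$ and every $0<k\le1$, there is a polytope-valued $F:[0,1]\rightrightarrows\mathbb{R}^n$ with modulus $t^k$ such that*

$$|{\rm St}_\alpha(F(x))-{\rm St}_\alpha(F(0))|\ge\sqrt n\,x^k/2000\quad\text{for all }x\in[0,1].$$

*(ii) There is a Lipschitz-continuous multifunction with compact convex images in $\mathbb{R}^2$ for which no Castaing representation by generalized Steiner selections is equicontinuous.*

**Proof:** (i) Theorem 4.4 with $\omega(t)=t$ gives polytopes $K,K'$ such that $d_{\rm H}(K,K')\le1$ and $|{\rm St}_\alpha(K)-{\rm St}_\alpha(K')|\ge\sqrt n/2000$. We take $F(x)=(1-x^k)K+x^kK'$ and use that ${\rm St}_\alpha$ respects convex combinations of sets.

(ii) Let $X=[-1,1]\cup[2,3]$. For $|x|\le1$, let $F(x)$ be the segment with endpoints $\pm(1,x)$. For $0\le h\le1$, let $F(2+h)={\rm conv}\{(\pm1,0),(0,h)\}$. This multifunction is Lipschitz-continuous.

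The second coordinate of ${\rm St}_\alpha(F(2+h))$ is $h\,\alpha\{p:|p_1|<hp_2\}$. Thus, for each $h\in(0,1]$, a Castaing representation must use a measure $\alpha$ which gives this cone a mass of at least $3/4$. For $|x|\le1$, the first coordinate of ${\rm St}_\alpha(F(x))$ equals $2\alpha\{p:p_1+xp_2>0\}-1$. It is at least $1/2$ at $x=h$ and at most $-1/2$ at $x=-h$. Hence the representation is not equicontinuous at $0$. $\square$

## 6 Optimal Solutions of Stochastic Programs

We conclude with the recourse problem considered in [3, Section 5.1]:

$$\psi(\nu)={\rm argmin}\Big\{g(y)+\int\tilde Q(\xi-Ay)\,\nu(d\xi):\ y\in Y\Big\},\qquad\tilde Q(z)=\min\{q^\top v:Wv=z,\ v\ge0\}.$$

Here $g:\mathbb{R}^n\to\mathbb{R}$ is convex, and $Y\subseteq\mathbb{R}^n$ is a nonempty compact convex set of diameter $R$. We assume complete recourse and dual feasibility, so that $\tilde Q$ is finite, convex and Lipschitz-continuous. Let $X$ be the space of probability measures with finite first moment, endowed with the Wasserstein metric $W_1$.

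**Proposition 6.1** *The mapping $\psi$ has a Castaing representation $\{f_i\}$ with the following property. Whenever $\mu\in X$ and $L,\delta>0$ satisfy*

$$d_{\rm H}(\psi(\nu),\psi(\mu))\le L\,W_1(\nu,\mu)^{1/2}\quad\text{for all }\nu\text{ with }W_1(\nu,\mu)<\delta, \tag{14}$$

*we have, for all $\nu\in X$,*

$$\sup_i|f_i(\nu)-f_i(\mu)|\le C\sqrt{1+\ln n}\ \max\{L,R/\sqrt\delta\}\ W_1(\nu,\mu)^{1/2}.$$

**Proof:** The objective is convex in $y$ and jointly continuous in $(y,\nu)$. Therefore $\psi$ has nonempty compact convex images and is upper semicontinuous, hence Borel measurable. By (14), it has the modulus $\max\{L,R/\sqrt\delta\}\,t^{1/2}$ at $\mu$. We apply Theorem 3.3 and note that $H_n(1/2)^2\le1+\ln n$. $\square$

Sufficient conditions for (14) are due to Römisch and Schultz [15]; see also [3, Proposition 5.2]. For a single measure $\mu$ known in advance, one could simply project the points of $\psi(\mu)$ onto $\psi(\nu)$. The selections in Proposition 6.1 do not depend on $\mu$, $L$ or $\delta$. They can therefore be evaluated at an estimate $\nu$ of an unknown distribution, which is the usual situation in stochastic programming [11]. Theorem 4.4 shows that the factor $\sqrt{\log n}$ cannot be removed on the basis of a Hölder estimate alone. We do not claim that it is necessary for this special class of solution mappings.
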